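\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Testing Distribution Identity in Optimal Time and with Few Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identity testing on a domain of size $n$ when the unknown distribution is sampled and the reference distribution is read one probability at a time. Onak (2009) gave a tester with running time $\tilde O(\sqrt n\cdot\poly(1/\eps))$. We obtain the optimal running time $O((\sqrt{nL}+L)/\eps^2)$ for error probability $e^{-L}$. We also show that additional samples can replace queries. For every larger $m$, we test with $O(m)$ samples and time, and with
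$$O\Big(\min\Big\{n,\ \frac L\eps+\frac L{\eps^4}\min\Big\{\frac nm,\frac{n^2}{m^2}\Big\}\Big\}\Big)$$
queries. For $\eps$ below an absolute constant, we prove that this trade-off is optimal up to constant factors in all parameters, unless $n/\ln^4n<m<n$. In that range it is optimal up to a polylogarithmic factor, and some exception of this kind is necessary.
\end{abstract}

The input to our problem is a pair of distributions $p$ and $q$ on $[n]=\{1,\ldots,n\}$, where $n\ge2$. Two operations are available, each at unit cost.
\begin{itemize}
\item A \emph{query} returns the probability $p_i$ of an element $i$ chosen by the algorithm.
\item A \emph{sample} is a fresh independent draw from $q$.
\end{itemize}
Given $0<\eps<1$ and $0<\delta\le1/3$, a \emph{tester} must, with probability at least $1-\delta$,
\begin{itemize}
\item accept when $p=q$ (Case~1),
\item reject when $\|p-q\|_1\ge\eps$ (Case~2).
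\end{itemize}
There is no free preprocessing of $p$. Bounds on samples, queries, and time are worst-case.\footnote{Time is measured on a RAM in which real arithmetic, rounding, $\exp$, $\ln$, and drawing a uniform number from $(0,1)$ take one step. The lower bounds place no restriction on computation.} We write
$$L=\ln\frac1\delta,\qquad m_0=\frac{\sqrt{nL}+L}{\eps^2},\qquad
T(m)=\min\Big\{n,\ \frac L\eps+\frac L{\eps^4}\min\Big\{\frac nm,\frac{n^2}{m^2}\Big\}\Big\}.$$

Onak \cite{Onak} showed that time $\tilde O(\sqrt n\cdot\poly(1/\eps))$ suffices for $\delta=1/3$. Diakonikolas, Gouleakis, Peebles, and Price \cite{DGPP} showed that the sample complexity is $\Theta(m_0)$, with a tester that reads all of $p$. We prove that the running time can be $O(m_0)$ too, and we determine how much of $p$ has to be read.

\begin{theorem}\label{thm:upper}
For every $m\ge m_0$, there is a tester that takes $O(m)$ samples, makes $O(T(m))$ queries, and runs in time $O(m)$. In particular, the time complexity of identity testing is $\Theta(m_0)$.
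\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\eps\le2^{-9}$ and $m\ge m_0$. If $m\le n/\ln^4n$ or $m\ge n$, then every tester that takes $m$ samples makes $\Omega(T(m))$ queries, even if it chooses them adaptively after seeing all samples. For the remaining $m$, it makes $\Omega(T(m)/\ln^4n)$ queries.
\end{theorem}

The hidden constants are absolute. For fixed small $\eps$ and fixed $\delta$, for example, the query complexity with $n^{0.9}$ samples is $\Theta(n^{0.1})$. For fixed $\delta$, it falls to $O(1/\eps)$ once $m\ge\max\{m_0,n/\eps^{3/2}\}$, whereas learning $q$ takes $\Theta(n/\eps^2)$ samples. We do not determine the exact query complexity for $n/\ln^4n<m<n$. Section~\ref{sec:window} shows that it is not always $\Theta(T(m))$ there.

\section{The Earlier Testers}

Batu {\it et al.}\ \cite{BFFKRW} group elements of nearly equal probability into buckets, compare the weights of the buckets, and count collisions in each bucket. Onak \cite{Onak} locates the bucket of a sample by a query and estimates the bucket weights by sampling. This removes the linear term from the running time, but keeps the logarithmic factors and extra powers of $1/\eps$ that bucketing costs.

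The optimal number of samples is $\Theta(\sqrt n/\eps^2)$ for constant $\delta$ \cite{Paninski,VV17}, and $\Theta(m_0)$ in general \cite{HM,DGPP}. The tester of \cite{DGPP} applies Goldreich's reduction to uniformity \cite{Goldreich} and thresholds the empirical distance to the uniform distribution. It takes $O(m_0)$ samples, $n$ queries, and $O(n+m_0)$ time, and we use it when both $m$ and $T(m)$ are $\Omega(n)$. Zhang \cite{Zhang} recently found the optimal number of samples for each individual $p$, again with a test that reads all of $p$. Herman and Rothblum \cite{HR} obtain time $\tilde O(\sqrt n/\eps^2)$ for constant $\delta$ in a setting where $p$ can also be sampled. Black and Ye \cite{BY} trade samples for queries of a different kind, which reveal whether a sample is noise.

Our tester borrows several ideas. Querying $p$ at sampled elements comes from \cite{Onak}. Mixing with the uniform distribution and splitting elements into pieces come from \cite{DK,Goldreich}. Counting collisions between a small and a large sample is the idea of the bipartite uniformity tester of Diakonikolas, Gouleakis, Kane, and Rao \cite{DGKR}, whose two sample sizes have product $n/\eps^4$. Limiting the influence of large counts is a known route to high confidence \cite{HM,DGPP,GP}. What we add are two bounded scores that need no sum over the domain, one of which improves on the product rule for $m>n$.

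The lower bound uses random perturbations as in \cite{Paninski}, hides light elements behind heavy ones as in closeness testing \cite{BFRSW,Valiant}, and matches moments by duality as in \cite{WY}. The new difficulties are that the tester chooses its queries after seeing the counts, and that exact answers could expose any normalization of $p$.

\section{Our Improvement}\label{sec:upper}

We first replace both $p$ and $q$ by their averages with the uniform distribution. Each operation on the new pair costs at most one operation on the old pair. Now $p_i,q_i\ge1/(2n)$, and in Case~2 we have $\sum_i(q_i-p_i)_+\ge\alpha$, where $\alpha=\eps/4$.

Element $i$ is split into $k_i=\lfloor2np_i\rfloor\ge1$ \emph{cells} $(i,1),\ldots,(i,k_i)$. The cells are never listed. For a cell $c$ of $i$, put
$$w_c=p_i/k_i\le1/n,\qquad r_c=q_i/p_i,\qquad d_c=r_c-1.$$
Then $\sum_cw_c=\sum_cw_cr_c=1$, so $\sum_cw_cd_c=0$. In Case~2, the set $B=\{c:d_c\ge\alpha/2\}$ satisfies
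\begin{equation}\label{eq:excess}
\sum_{c\in B}w_cd_c\ge\alpha/2.
\end{equation}

Algorithm~\ref{alg:main} queries $p$ only at a few samples, called \emph{probes}. The other samples serve to score the cells of the probes.

\begin{algorithm}[ht]
\caption{The tester with parameters $\mu,t,\gamma>0$ and a score $f:\mathbb Z_{\ge0}^2\to[-1,1]$}
\label{alg:main}
Draw $\Poi(t)$ probes from $q$, and query $p_i$ once for each distinct probe $i$\;
Put each probe $i$ into a uniformly random cell of $i$\;
Draw two independent batches of $\Poi(2n\mu)$ samples from $q$\;
\ForEach{sample $i$ in either batch such that $p_i$ was queried}{
Let $j=\lceil2np_iU\rceil$, for a fresh uniform $U\in(0,1)$\;
Put the sample into cell $(i,j)$ if $j\le k_i$, and discard it otherwise\;
}
Let $M_c$, $N_c$, $N'_c$ be the numbers of probes and of samples of the two batches in cell $c$\;
{\bf REJECT} if $Z=\sum_cM_cf(N_c,N'_c)\ge t\gamma/2$, and {\bf ACCEPT} otherwise\;
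\end{algorithm}

For the analysis, pretend that the loop processes every sample. This does not change $Z$. All counts are then independent, with $M_c\sim\Poi(tw_cr_c)$ and $N_c,N'_c\sim\Poi(\mu r_c)$. For $r\ge0$, let $X=f(N,N')$ with independent $N,N'\sim\Poi(\mu r)$, and define
$$G(r)=\E X,\qquad W(r)=\E X^2+e^{tr/n}\Var X,$$
$$\Gamma=\sum_cw_cr_cG(r_c),\qquad\Lambda=\sum_cw_cr_cW(r_c).$$
For $b\ge1$, call the score \emph{$(\gamma,b)$-good} if
\begin{itemize}
\item $\Gamma=0$ in Case~1, and $\Gamma\ge\gamma$ in Case~2,
\item $\Lambda\le b(\gamma+\Gamma)$ in both cases.
\end{itemize}

\begin{lemma}\label{lem:conc}
If $t=64bL/\gamma$ and the score is $(\gamma,b)$-good, then Algorithm~\ref{alg:main} errs with probability at most $\delta^2$.
\end{lemma}

\begin{proof}
Let $|\theta|\le1/8$. Fix a cell $c$, and put $z=tw_cr_c\le tr_c/n$, $X=f(N_c,N'_c)$, and $Y=e^{\theta X}-1$. Then $\E Y\le\theta\E X+\theta^2\E X^2$. As $Y$ is a $\sqrt2|\theta|$-Lipschitz function of $X\in[-1,1]$, we also have $\Var Y\le2\theta^2\Var X$ and $|Y-\E Y|\le1/2$. The inequalities $e^u\le1+u+\frac12u^2e^{|u|}$ and $z\le e^{z/2}$ give
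$$\E e^{\theta M_cX}=\E e^{zY}\le e^{z\E Y}\big(1+\tfrac12z^2e^{z/2}\Var Y\big)\le\exp\big(z\theta G(r_c)+z\theta^2W(r_c)\big).$$
By independence, $\E e^{\theta Z}\le\exp(t\theta\Gamma+t\theta^2\Lambda)$. Take $\theta=1/(8b)$, and apply Markov's inequality to $e^{\theta Z}$ in Case~1 and to $e^{-\theta Z}$ in Case~2. The error probabilities are at most $\exp(-\theta t\gamma/2+\theta t\gamma/8)$ and $\exp(\theta t\gamma/2-3\theta t\Gamma/4)$, respectively. Both are at most $e^{-\theta t\gamma/4}=\delta^2$.
\end{proof}

When most cells are empty, it is enough to check whether the cell of a probe is occupied.

\begin{lemma}\label{lem:sparse}
Let $\mu\le1/2$ and $t\le\mu n$. The score $f(N,N')=1-e^\mu\mathbf 1[N=0]$ is $(\gamma,b)$-good for $\gamma=\mu\alpha^2/16$ and $b=80/\alpha^2$.
\end{lemma}

\begin{proof}
With $d=r-1$, we have $G(r)=1-e^{-\mu d}$. Hence $\Gamma=0$ in Case~1, and $dG(r)\ge0$ for all $r$. The inequality $(1+\mu d)e^{-\mu d}\le1$ can be rewritten as $G(r)\ge\mu d-\mu dG(r)$. Adding $dG(r)$ yields
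$$rG(r)\ge\mu d+(1-\mu)\,dG(r).$$
We sum this over the cells with weights $w_c$. The linear term vanishes, and so $\Gamma\ge\frac12\sum_cw_cd_cG(r_c)$. For $c\in B$ we have $G(r_c)\ge\mu\alpha/4$. By \eqref{eq:excess}, $\Gamma\ge\mu\alpha^2/16$ in Case~2.

Let $\pi=\Pr[N\ge1]=1-e^{-\mu}+e^{-\mu}G(r)$. Then $\E X^2\le\pi+(e^\mu-1)^2\le\pi+\mu$. Also $\Var X=e^{2\mu}e^{-\mu r}\pi$, so $e^{tr/n}\Var X\le e\pi$. It follows that $W(r)\le\mu+4\pi\le5\mu+4e^{-\mu}G(r)$. Since $\Gamma\ge0$, we get $\Lambda\le5\mu+4\Gamma\le b(\gamma+\Gamma)$.
\end{proof}

When cells receive many samples, we multiply two independent clipped deviations. The expectation of the product is a square, so cells cannot cancel one another. Let $h=2\sqrt{\mu(1+\mu\alpha)}$, let $\psi(N)$ be the point of $[\mu-2h,\mu+2h]$ nearest to $N$, and let
$$\phi(N)=\frac{\psi(N)-\E\psi(\Poi(\mu))}{4h}\in[-1,1].$$

\begin{lemma}\label{lem:dense}
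Let $\mu\ge1$, $t\le n/4$, and $v=\mu/h^2$. The score $f(N,N')=\phi(N)\phi(N')$ is $(\gamma,b)$-good for $\gamma=\mu^2\alpha^2/(324h^2)$ and $b=C(1+v^2/\gamma)$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We have $G(r)=\Phi(r)^2$, where $\Phi(r)=\E\phi(\Poi(\mu r))$. In particular, $\Gamma=0$ in Case~1.

For $d=r-1\ge0$, write a $\Poi(\mu r)$ variable as $N_0+D$, with independent $N_0\sim\Poi(\mu)$ and $D\sim\Poi(\mu d)$. The difference $\psi(N_0+D)-\psi(N_0)$ is nonnegative. It is at least $\min\{D,h\}$ when $|N_0-\mu|\le h$, an event of probability at least $3/4$ by Chebyshev's inequality. Moreover,
$$\E\min\{D,h\}\ge h\,\E\big[1-(1-1/h)^D\big]=h(1-e^{-\mu d/h})\ge0.6\min\{\mu d,h\}.$$
Thus $\Phi(r)\ge\frac19\min\{\mu d/h,1\}$. For $c\in B$, use $r_c\ge\max\{1,d_c\}$ and $\mu^2\alpha\le h^2$ to get
$$r_cG(r_c)\ge\frac1{81}\min\Big\{\frac{\mu^2d_c^2}{h^2},\,d_c\Big\}\ge\frac{\mu^2\alpha}{162h^2}\,d_c.$$
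By \eqref{eq:excess}, $\Gamma\ge\gamma$ in Case~2.

It remains to prove $W(r)\le C(v^2+G(r))$, which implies $\Lambda\le C(v^2+\Gamma)\le b(\gamma+\Gamma)$. Suppose first that $r\le32$. Since $\psi$ is $1$-Lipschitz, $\Var\phi(N)\le\mu r/(16h^2)\le2v$. Therefore
$$W(r)\le(1+e^8)\E X^2\le(1+e^8)(G(r)+2v)^2\le(1+e^8)(2G(r)+8v^2).$$
Now suppose that $r>32$. As $h\le3\mu$, we have $G(r)\ge1/81$, and $\phi$ is constant on $[7\mu,\infty)$. Also $\Pr[N<7\mu]\le e^{7\mu}\E e^{-N}=e^{7\mu-(1-1/e)\mu r}\le e^{-r/4}$. So $X$ takes one fixed value except with probability $2e^{-r/4}$. Hence $\Var X\le8e^{-r/4}$ and $W(r)\le9\le729G(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A$ be a large constant. In both cases below, we set $t=64bL/\gamma$.

If $m\le n/(2A)$, we take $\mu=Am/n$ and the parameters of Lemma~\ref{lem:sparse}. Then $t=O(L/(\mu\eps^4))$. Since $n\mu^2=A^2m^2/n\ge A^2L/\eps^4$, the condition $t\le\mu n$ holds for large $A$.

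Otherwise we take $\mu=2Am/n\ge1$ and the parameters of Lemma~\ref{lem:dense}. Here $1/\gamma=O(1/\eps+1/(\mu\eps^2))$ and $v/\gamma=O(1/(\mu\eps^2))$, so
$$t=O\Big(\frac L\gamma+\frac{Lv^2}{\gamma^2}\Big)=O\Big(\frac L\eps+\frac L{\mu^2\eps^4}\Big).$$
If $t>n/4$, then both $m$ and $T(m)$ are $\Omega(n)$, and the tester of \cite{DGPP} meets the claimed bounds. If $t\le n/4$, Lemma~\ref{lem:dense} applies.

To obtain worst-case bounds, we abort Algorithm~\ref{alg:main} if one of its three Poisson sample sizes, of mean $s$ say, exceeds $2s+3L$. Each does so with probability at most $e^{(e-1)s-2s-3L}\le\delta^3$. By Lemma~\ref{lem:conc}, the total error is at most $\delta^2+3\delta^3\le\delta$. The number of queries is at most $\min\{n,2t+3L\}=O(T(m))$. The number of samples is $O(m)$, because $t\le\mu n=O(m)$ and $L\le m$.

The Poisson sizes are generated in time $O(m)$ by adding exponential variables. Samples are grouped by element, and later by cell, using radix sort with base $\Theta(\sqrt n)$. This takes time $O(m+\sqrt n)=O(m)$. Finally, $\E\psi(\Poi(\mu))$ is computed once, in time $O(\mu)$, from the Poisson probabilities of $0,\ldots,\lceil7\mu\rceil$.
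\end{proof}

\section{The Lower Bound}

In this section $\eps\le2^{-9}$ and $m\ge m_0$. Every tester needs at least one query, so we may assume that $n$ exceeds any given absolute constant. We begin with the term that no number of samples removes.

\begin{lemma}\label{lem:floor}
Every tester makes $\Omega(\min\{n,L/\eps\})$ queries.
\end{lemma}

\begin{proof}
Let $q$ be uniform and $j=\lceil\eps n/2\rceil\le n/8$. Obtain $p$ from $q$ by setting $j$ random entries to zero and doubling $j$ other random entries. Then $\|p-q\|_1\ge\eps$. A fixed set of at most $t\le n/2$ entries misses all the changes with probability at least $(1-4j/n)^t\ge e^{-8jt/n}$. Comparing with the run on $(q,q)$, a tester with $t$ queries must have $\delta\ge(1-\delta)e^{-8jt/n}$. Hence $t=\Omega(nL/j)$.
\end{proof}

If $L>\eps n$, this proves Theorem~\ref{thm:lower}, so assume $L\le\eps n$. We now pass to a game with independent coordinates and no normalization. For a sufficiently large absolute constant $A$, let
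$$k=\lfloor n/2\rfloor,\qquad\lambda=Am/n,\qquad\eta=256\eps\le1/2.$$
A pair of laws $\Pi_1,\Pi_2$ of a point $(x,y)\in[0,\infty)^2$ is \emph{admissible} if:
\begin{itemize}
\item under $\Pi_1$, we always have $x=y$;
\item under $\Pi_2$, we always have $x\le2y$, and $|x-y|\ge\eta\lambda$ with probability at least $1/2$;
\item under both laws, $y$ has the same mean $\bar y\le3\lambda$, and $\E e^{\theta(y-\bar y)}\le e^{3\lambda\theta^2}$ for $|\theta|\le1/2$.
\end{itemize}
In the game, $k$ points $(x_i,y_i)$ are drawn independently, all from $\Pi_1$ or all from $\Pi_2$. An \emph{observer} sees independent counts $N_i\sim\Poi(x_i)$, adaptively reads some of the $y_i$, and guesses which law was used.

Let $g_a(u)\propto u^{a-1}e^{-u}$, $u>0$, be the gamma density with shape $a$. Independent gamma variables add by adding their shapes. If $u\sim g_a$ and $N\sim\Poi(u)$, then $2u\sim g_{a+N}$ conditionally on $N$. The inequalities $s-s^2\le\ln(1+s)\le s$, valid for $|s|\le1/2$, give
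\begin{gather}
\E e^{\theta(u-a)}\le e^{a\theta^2}\ \ (|\theta|\le\tfrac12),\qquad
\Pr\big[|u-a|>2\sqrt{a\ell}\,\big]\le2e^{-\ell}\ \ (\ell\le\tfrac a4),\label{eq:tail}\\
\tfrac23e^{-d^2/a}\le g_a(a+d)/g_a(a)\le2\quad(|d|\le\tfrac a2).\label{eq:dens}
\end{gather}
By Stirling's formula, $g_a(a)=\Theta(a^{-1/2})$ for $a\ge1$.

\begin{lemma}\label{lem:pad}
Suppose that a tester takes $m$ samples and makes $t\le n/A$ queries. Then for every admissible pair there is an observer that reads at most $At$ values and errs with probability at most $\delta^3$ under each law.
\end{lemma}

\begin{proof}
The observer pads the instance with random entries. We show that it performs almost as well as if the padding brought the total mass to exactly one.

Put $\ell=5L$, $M=k\lambda\ge Am/3$, and $S=k\bar y+M\le4M$. Let $C_0$ be a large constant. The majority of $R$ runs of the tester errs with probability at most $(4\delta(1-\delta))^{R/2}\le\delta^{R/20}$. Fix a constant $R$ for which this is at most $e^{-C_0\ell}$. Since $m\ge L$, we can then fix $A\ge R$ so large that
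$$Rt\le k/2,\qquad Rm\le M/8,\qquad M\ge\max\{8C_0,4096\}\cdot\ell.$$

\emph{The observer.} It privately draws independent $z_1,\ldots,z_k\sim g_\lambda$ and $N'_i\sim\Poi(z_i)$. It randomly orders the multiset with $N_i$ copies of $i$ and $N'_i$ copies of $k+i$, and gives the first $Rm$ items to the repeated tester. Having too few items counts as an error. It answers queries from the vector $(y,z)/S$, with a zero appended if $n$ is odd, and guesses $\Pi_1$ if the tester accepts. This vector need not be a distribution, so the observer stops the tester if it exceeds its budget.

\emph{Typical points.} Call $(x,y)=(x_i,y_i)_{i\le k}$ typical if $|\sum_iy_i-k\bar y|\le4\sqrt{M\ell}$ and, in the case of $\Pi_2$, also $\|x-y\|_1\ge\eta M/4$. The first condition fails with probability at most $2e^{-\ell}$, by admissibility with $\theta=\pm\sqrt{\ell/M}$. The second fails with probability at most $e^{-k/8}\le e^{-\ell}$, by Hoeffding's inequality and $L\le\eps n$. Fix a typical $(x,y)$ and let $F=S-\sum_iy_i$. Then $|F-M|\le4\sqrt{M\ell}\le M/2$.

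\emph{Exact padding.} Let $\Sigma=\sum_iz_i$. Write $\Pr^*$ for the experiment conditioned on $\Sigma=F$, in which $z/F$ has the Dirichlet law. In this experiment $p=(y,z)/S$ is a distribution. Given $z$ and the number of items, the items are independent samples from the distribution $q$ proportional to $(x,z)$. Their number is Poisson with mean at least $M/2$, so it is below $M/8$ with probability at most $e^{-M/8}$.

For $\Pi_1$ we have $p=q$. For $\Pi_2$, write $Sq=\rho\cdot(x,z)$ with a scalar $\rho$. Since $\|x\|_1\le2S\le16F$,
$$\frac{\eta M}4\le\|y-x\|_1\le\|y-\rho x\|_1+16|1-\rho|F\le16S\|p-q\|_1\le64M\|p-q\|_1,$$
and so $\|p-q\|_1\ge\eps$. In both cases, $\Pr^*[\text{error}]\le2e^{-C_0\ell}$.

\emph{Removing the conditioning.} Let the record $V$ consist of all counts, the coins used for the ordering and by the tester, and the queried values $z_i$. It determines the guess. Let $\sigma$ be the sum of the queried $z_i$, and let $a$ be the sum of $\lambda+N'_i$ over the unqueried ones. Then $a\ge M/2$. The choice of queries depends only on the record. Hence, in the unconditioned experiment, the unqueried $2z_i$ are independent given $V$, with densities $g_{\lambda+N'_i}$. So $2(\Sigma-\sigma)\sim g_a$ given $V$, while $\Sigma\sim g_M$ a priori. By Bayes' formula, the likelihood ratio of $V$ under $\Pr^*$ and $\Pr$ is
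\begin{equation}\label{eq:ratio}
2g_a(2F-2\sigma)\,/\,g_M(F).
\end{equation}
Markov's inequality for $(3/2)^{\sum_iN'_i}$, whose mean is $\E e^{\Sigma/2}=2^M$, gives $\Pr[a>4M]\le(16/27)^M\le e^{-\ell}$. Together with \eqref{eq:tail}, this shows that except with probability $5e^{-\ell}$,
$$a\le4M,\qquad|\Sigma-M|\le2\sqrt{M\ell},\qquad|2(\Sigma-\sigma)-a|\le4\sqrt{M\ell}.$$
In that event the record satisfies $a\le4M$ and $|2F-2\sigma-a|\le16\sqrt{M\ell}\le a/2$. For every such record, \eqref{eq:dens} shows that \eqref{eq:ratio} is $\Omega(e^{-512\ell})$. Therefore, for large $C_0$,
$$\Pr[\text{error}]\le5e^{-\ell}+O(e^{512\ell})\cdot2e^{-C_0\ell}\le6e^{-\ell}.$$
Including the atypical $(x,y)$, the error is at most $9\delta^5\le\delta^3$.
\end{proof}

We measure the progress of an observer by the affinity $\int\sqrt{dP\,dQ}$ and the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The observer can single out coordinates with unusual counts, so we need a bound for every value of the count.

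\begin{lemma}\label{lem:game}
Suppose that an admissible pair has the following properties, where $N\sim\Poi(x)$ and $\beta\le1/2$.
\begin{itemize}
\item The two laws of $N$ satisfy $H^2\le1/(10k)$.
\item For every $j\ge0$, the two conditional laws of $y$ given $N=j$ satisfy $H^2\le\beta$.
\end{itemize}
Then every tester with $m$ samples makes $\Omega(\min\{n,L/\beta\})$ queries.
\end{lemma}

\begin{proof}
Suppose that $t\le n/A$ queries suffice, and take the observer of Lemma~\ref{lem:pad}. We may assume that it reads no value twice. The two laws of its coins and the count vector have affinity at least $(1-1/(10k))^k\ge0.9$. Given any history, the next value $y_i$ has the law of $y$ given $N=N_i$. So each read multiplies the affinity by at least $1-\beta\ge e^{-2\beta}$. By the Cauchy--Schwarz inequality, the two error probabilities sum to at least half the square of the final affinity. Thus $2\delta^3\ge0.4e^{-4\beta At}$. As $5\delta^3\le\delta$, we get $t\ge L/(4A\beta)$.
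\end{proof}

We construct two such pairs. In the first, only light elements are perturbed, and a query to one of them is of little use unless it was sampled twice. Most elements that were sampled twice are heavy and unperturbed. A third group of elements keeps the counts themselves from revealing the perturbation.

\begin{lemma}\label{lem:few}
If $m\le n/\ln^4n$, there is a pair as in Lemma~\ref{lem:game} with $\beta=O(\lambda\eta^4)$.
\end{lemma}

\begin{proof}
Let $K=\lceil2\ln n/\ln\ln n\rceil$. As $n$ is large, $\lambda K^4\le1/16$. Put $I=[4\lambda,1]$ and $\kappa=3\lambda\eta^2K^2$, so that $\kappa^2\le\lambda\eta^4$. For a polynomial $P$, define
$$DP=\tfrac14\big(P(\lambda+\eta\lambda)+P(\lambda-\eta\lambda)-2P(\lambda)\big).$$

\emph{Representing $D$ on $I$.} Let $Q$ have degree at most $K$, and write $\|Q\|$ and $\|Q\|_I$ for its sup norms on $[0,1]$ and $I$. Markov's inequality for polynomials states that $\|Q'\|\le2K^2\|Q\|$. It gives $\|Q\|\le\|Q\|_I+8\lambda K^2\|Q\|$, and so $\|Q\|\le2\|Q\|_I$. On $[0,2\lambda]$ it also gives
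$$|(uQ(u))''|\le(4K^2+8\lambda K^4)\|Q\|\le10K^2\|Q\|_I.$$
Hence $|D(uQ)|\le\frac14\eta^2\lambda^2\cdot10K^2\|Q\|_I\le\lambda\kappa\|Q\|_I$. By the Hahn--Banach and Riesz theorems, there are a probability measure $\tau$ on $I$ and a function $\xi$ with $|\xi|\le\kappa$ such that $D(uQ)=\lambda\int Q\xi\,d\tau$ for all these $Q$. Let $\omega(du)=(\lambda/u)\tau(du)$. Then $\omega(I)\le1/4$ and $\int u\,d\omega=\lambda$. Since $D$ vanishes on constants,
\begin{equation}\label{eq:match}
DP=\int(P-P(0))\,\xi\,d\omega\qquad\text{whenever }\deg P\le K.
\end{equation}

\emph{The pair.} Each law is the sum of four parts.
\begin{itemize}
\item With probability $1/2$, we set $y=\lambda$. Then $x=\lambda$ under $\Pi_1$, and $x=(1\pm\eta)\lambda$ with a fair sign under $\Pi_2$.
\item With probability $\lambda$, we set $x=y=1$.
\item We put the measure $\omega$ under $\Pi_1$, and $(1-\xi)\omega$ under $\Pi_2$, on the points $x=y\in I$.
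\item The remaining mass goes to $x=y=0$. It is at least $1/8$ under $\Pi_1$, and changes by at most $\kappa/4$ under $\Pi_2$.
\end{itemize}
By \eqref{eq:match}, the first $K$ moments of $x$ agree under the two laws. In particular, $\E y=\E x=5\lambda/2$ under both. Since $y\in[0,1]$, we have $\E e^{\theta(y-\bar y)}\le1+\theta^2\Var y\le e^{3\lambda\theta^2}$ for $|\theta|\le1/2$. So the pair is admissible.

\emph{The counts.} We have $\Pr[N=j]=\sum_{d\ge j}(-1)^{d-j}\E x^d/(j!\,(d-j)!)$, and all moments of $x$ lie in $[0,1]$. The total variation distance between the two laws of $N$, which bounds $H^2$, is therefore at most $\sum_{d>K}2^d/d!=n^{-2+o(1)}\le1/(10k)$.

\emph{The conditional laws.} Let $1+\Delta(y,j)$ be the density of the law of $(y,N)$ under $\Pi_2$ with respect to its law under $\Pi_1$. Given $N=j$, the affinity is the cosine of the angle between $1$ and $\sqrt{1+\Delta}$ in $L^2(\Pi_1(\cdot\mid N=j))$. The sine of this angle is at most the distance between the two functions, and $1-\cos\le\sin^2$ for acute angles. Hence
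$$H^2\le\E_{\Pi_1}\big[(\sqrt{1+\Delta}-1)^2\mid N=j\big]\le\E_{\Pi_1}\big[\Delta^2\mid N=j\big].$$
For $y\ne\lambda$ we have $|\Delta|\le2\kappa$, and these values contribute at most $4\lambda\eta^4$. For $y=\lambda$,
$$\Delta(\lambda,j)=\tfrac12\big((1+\eta)^je^{-\lambda\eta}+(1-\eta)^je^{\lambda\eta}\big)-1.$$
By Taylor's theorem, this is $O(\lambda\eta^2)$ for $j\le1$, and $O(j^2(3/2)^j\eta^2)=O(2^j\eta^2)$ for $j\ge2$. For $j\ge2$, the elements with $y=1$ ensure that
$$\Pi_1(y=\lambda\mid N=j)\le\frac{\frac12\lambda^j/j!}{\lambda e^{-1}/j!}\le2\lambda^{j-1}.$$
So $y=\lambda$ contributes $O(\lambda^2\eta^4)$ for $j\le1$, and $O(4^j\lambda^{j-1}\eta^4)$ for $j\ge2$. Both are $O(\lambda\eta^4)$, uniformly in $j$. The total is at most $1/2$ for large $n$.
\end{proof}

In the second pair, $x$ has the same law in both cases. The perturbation is smaller than the uncertainty about $x$ that any count leaves.

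\begin{lemma}\label{lem:many}
There is a constant $c\in(0,1)$ such that if $m\ge n$ and $\lambda\eta^2\le c$, then there is a pair as in Lemma~\ref{lem:game} with $\beta=O(\lambda^2\eta^4)$.
\end{lemma}

\begin{proof}
Here $\lambda\ge A\ge10$. Draw $u\sim g_\lambda$ and let $x=\lambda+u$. Put $y=x$ under $\Pi_1$, and $y=x\pm\eta\lambda$ with a fair sign under $\Pi_2$. Then $x\le2y$ and $\bar y=2\lambda$. By \eqref{eq:tail}, $\E e^{\theta(y-\bar y)}\le e^{\lambda\theta^2+\eta^2\lambda^2\theta^2/2}\le e^{3\lambda\theta^2}$. So the pair is admissible, and the two laws of $N$ coincide.

Write $N$ as the sum of $J\sim\Poi(u)$ and an independent $\Poi(\lambda)$ variable. Given both summands, $2u\sim g_a$ with $a=\lambda+J\ge\lambda$. The law of $J$ given $N$ is the same in both cases, and $H^2$ is jointly convex. It therefore suffices to bound $H^2(g,(g_++g_-)/2)$, where $g=g_a$ and the subscripts denote translation by $\pm s$, with $s=2\eta\lambda$.

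Let $\varphi=g^{1/2}$ and $\chi=g^{1/4}$, extended by zero to $\mathbb R$. As $a\ge10$, we have $\varphi\in C^2$ and $\chi\in C^1$. Pointwise, with $0/0=0$,
$$0\le\sqrt{\frac{g_++g_-}2}-\frac{\varphi_++\varphi_-}2\le\frac{(\varphi_+-\varphi_-)^2}{4(\varphi_++\varphi_-)}\le\frac{(\chi_+-\chi_-)^2}2.$$
Taylor's formula with integral remainder and Minkowski's inequality now give
$$\Big\|\sqrt{\tfrac{g_++g_-}2}-\varphi\Big\|_2\le\frac{s^2}2\|\varphi''\|_2+2s^2\|\chi'\|_4^2.$$
Let $\zeta(v)=g'(v)/g(v)=(a-1-v)/v$. Then $\chi'=\chi\zeta/4$, $\varphi''=\varphi(\zeta^2/4+\zeta'/2)$, and $\zeta'=-(a-1)/v^2$. We have
$$\frac{g_a(v)}{v^4}=\frac{g_{a-4}(v)}{(a-1)(a-2)(a-3)(a-4)},$$
and $g_{a-4}$ has mean $a-4$ and fourth central moment $O(a^2)$. So $\int g\zeta^4$ and $\int g(\zeta')^2$ are both $O(a^{-2})$. It follows that $H^2=O(s^4/a^2)=O(\lambda^2\eta^4)$, which is at most $1/2$ for small $c$.
\end{proof}

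\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $m\le n/\ln^4n$, Lemmas~\ref{lem:game} and~\ref{lem:few} give $\Omega(\min\{n,Ln/(m\eps^4)\})$ queries. For $m\ge n$ and $\lambda\eta^2\le c$, Lemmas~\ref{lem:game} and~\ref{lem:many} give $\Omega(\min\{n,Ln^2/(m^2\eps^4)\})$ queries. Either bound, together with Lemma~\ref{lem:floor}, gives $\Omega(T(m))$. For $m\ge n$ and $\lambda\eta^2>c$, we have $n^2/(m^2\eps^4)=O(1)$, and Lemma~\ref{lem:floor} alone suffices. Finally, a tester with $m<n$ samples is also a tester with $n$ samples, and $T(n)\ge T(m)\cdot m/n$. This covers the remaining $m$.
\end{proof}

\section{The Remaining Range}\label{sec:window}

Slightly below $m=n$, the counts alone become informative in a new way. Valiant and Valiant \cite{VV11} showed that $O(n/\log n)$ samples suffice to estimate the entropy of a distribution on $[n]$ within any fixed additive error, with any fixed confidence. This lets us beat $T(m)$, which for fixed $\eps$ and $\delta$ is $\Theta(\log n)$ at $m=\Theta(n/\log n)$.

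\begin{proposition}
For fixed $\eps$ and $\delta$, there is a tester that takes $O(n/\log n)$ samples and makes $O((\log\log n)^2)$ queries.
\end{proposition}

\begin{proof}
Let $n$ be large, and mix with the uniform distribution as in Section~\ref{sec:upper}. Put $m=n/\ln n$. Draw $\Poi(m)$ samples with counts $N_i$, aborting in the event, of probability $o(1)$, that there are more than $2m$. Let $\hat q_i=(N_i+1)/m$ and $Y_i=\ln(\hat q_i/q_i)$. Then $\E e^{Y_i}=1+1/(mq_i)\le1+2\ln n$ and $\E e^{-Y_i}\le1$. Hence $\Pr[|Y_i|>s]\le(2+2\ln n)e^{-s}$, and $\E Y_i^2=O((\log\log n)^2)$.

The quantity $\bar Y=\sum_iq_iY_i$ is the entropy of $q$ plus $\sum_iq_i\ln\hat q_i$. We estimate the first term by \cite{VV11}. As $|\ln\hat q_i|=O(\log n)$, the second is estimated by an average over $O(\log^2n)$ fresh samples. Without any query, we thus get $\hat Y$ with $|\hat Y-\bar Y|\le\alpha^2/10$ with probability $0.99$.

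Now draw fresh samples $i_1,\ldots,i_t$, query $p$ at them, and compute
$$Z=\frac1t\sum_j\ln\frac{\hat q_{i_j}}{p_{i_j}}-\hat Y=Z_0+\Big(\frac1t\sum_jY_{i_j}-\hat Y\Big),\qquad\text{where }Z_0=\frac1t\sum_j\ln\frac{q_{i_j}}{p_{i_j}}.$$
If $t$ is a large multiple of $(\log\log n)^2$, Chebyshev's inequality gives $|Z-Z_0|\le\alpha^2/5$ with probability $0.9$. In Case~1, $Z_0=0$. In Case~2,
$$\E e^{-tZ_0/2}=\Big(\sum_i\sqrt{p_iq_i}\Big)^t\le(1-\alpha^2)^{t/2},$$
so $Z_0\ge\alpha^2/2$ except with probability $e^{-t\alpha^2/4}$. Rejecting when $Z>\alpha^2/4$ is therefore correct with probability at least $2/3$. A constant number of repetitions reduces the error to $\delta$.
\end{proof}

\end{document}
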